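# Pruning the Smallest Consistent Decision Tree Recovers the Bayes Error in Two Sparse High-Dimensional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is gained by pruning the smallest decision tree that fits a noisy sample. There are $n\to\infty$ attributes. At most $\sqrt n$ of them are relevant, and these may have any joint distribution with the label. The others are independent, and are either continuous or Boolean with well-spread biases bounded away from 0 and 1. Suppose that a tree with $s$ leaves approximates the label probabilities and that the sample size is a large multiple of $s\ln n$ (and at most $e^{\sqrt n}$ in the Boolean case). Then every smallest or nearly smallest consistent tree has essentially the asymptotic error of the nearest neighbor rule, and one pruning pass lowers this to essentially the Bayes error. At a constant noise rate $p$, the error falls from $2p(1-p)$ to $p$. In the Boolean case it suffices to replace subtrees by leaves. In the continuous case subtree raising succeeds, while some nearly smallest trees cannot be improved at all by replacement.

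## I. Introduction

A common way to learn a decision tree is to grow one that fits the training sample and then prune it [Breiman et al., 1984; Quinlan, 1987, 1993]. Kim [1993] asked whether the observed benefit of pruning holds in general, and how large it is. He studied the consistent trees of minimum rank of Ehrenfeucht and Haussler [1989], defined the *pruning error* as the error after pruning minus the error before, and gave upper bounds on it. Those bounds are positive, so they do not show that pruning helps. Some assumptions are needed to show this, since pruning can also hurt [Schaffer, 1993].

Later theory mostly compares a pruning algorithm with the best pruning of the tree it is given [Kearns and Mansour, 1998; Elomaa and Kääriäinen, 2001]. This leaves open whether the tree has a good pruning. Klusowski [2020] studies that question for greedily grown regression trees. Xu et al. [2026] analyze trees that directly minimize a constrained or penalized training error. The smallest consistent tree, which is the one Occam's razor recommends, was studied experimentally by Murphy and Pazzani [1994]. We know of no theorem on the accuracy of its prunings. Such a tree spends almost all its nodes on noise, and its definition does not require the useful tests to be near the root.

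We show that its pruning error is negative and find its limit. We assume that at most $\sqrt n$ of the $n$ attributes are relevant and that the others are independent, either continuous or Boolean with well-spread biases. Let $\eta(x)$ be the probability of label 1 at $x$. For large $n$ and a sufficient sample size $m$, every smallest consistent tree behaves as follows.

- It has about $mH(Y\mid X)/\ln n$ leaves.
- Its error is about $\mathbb E[2\eta(1-\eta)]$, the nearest neighbor limit of Cover and Hart [1967].
- Removing the branches that hold fewer than a large multiple of $\ln n$ examples lowers its error to about the Bayes error.

The closest earlier results bound the error of the shortest interpolating program [Manoj and Srebro, 2023] and of the smallest interpolating threshold network [Harel et al., 2024]. Neither concerns pruning. We take from them the idea of comparing the size of an interpolator with the entropy of the noise. It builds on Blumer et al. [1987] and on the view of trees as codes in Quinlan and Rivest [1989].

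Our main step is to deduce the *structure* of the tree from this comparison. Choosing an attribute for a node can absorb about $\ln n$ nats of noise, and we show that a smallest tree uses nearly all of this capacity. A relevant test is chosen from a much shorter list and absorbs less, so the tree can afford only a few of them. Hence its small branches carry almost no signal, and the signal survives their removal.

Section II describes the learning model. Section III constructs small consistent trees, and Section IV presents two pruning algorithms. Section V determines the pruning error. Section VI gives the main theorem and its sample size. Section VII treats other pruning rules and shows where pruning fails. Section VIII lists limitations and open questions.

## II. PAC Learning with Noisy Labels

An example is a pair $(X,Y)\in\mathbb R^n\times\{0,1\}$. The sample consists of $m$ independent examples, and $\hat{\mathbb E}$ denotes an average over it. The error of a classifier $Q$ is $e(Q)=\Pr\{Q(X)\ne Y\}$.

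Let $\eta(x)=\Pr\{Y=1\mid X=x\}$, and let $f^*$ be the indicator of $\eta\ge 1/2$. Write $h$ for binary entropy and $d(\cdot\|\cdot)$ for binary relative entropy, both in nats. Put

$$e^*=\mathbb E\min(\eta,1-\eta),\qquad e_{NN}=\mathbb E[2\eta(1-\eta)],\qquad H=\mathbb E\,h(\eta),\qquad L=\ln n .$$

No classifier has error below the Bayes error $e^*$. A learner is probably approximately correct (PAC) if its error is at most $e^*+\varepsilon$ with probability at least $1-\delta$.

**Definition II.1** *(Two sparse models).* There is an unknown set $R$ of at most $\sqrt n$ *relevant* attributes, and the distribution of $(X_R,Y)$ is arbitrary. The other attributes are *irrelevant*: they are independent of one another and of $(X_R,Y)$.

1. In the *continuous model*, each irrelevant attribute has a distribution without atoms.
2. In the *Boolean model*, each irrelevant attribute is Boolean with bias $\mu_j=\Pr\{X_j=0\}\in[\beta,1-\beta]$, for a fixed $\beta\in(0,0.01]$. Every subinterval of $[0.01,0.99]$ of length $L^{-2}$ contains at least $n/L^3$ of the biases. In this model we also require $m\le e^{\sqrt n}$.

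For example, biases drawn independently and uniformly from $[0.01,0.99]$ satisfy the condition with probability tending to 1. In the continuous model we set $\beta=0.01$.

We always assume $m\ge L$. The notation $o(\cdot)$ refers to $n\to\infty$ with the parameters $\beta,\gamma,\theta,u,p$ fixed, uniformly over the permitted distributions and sample sizes. "With high probability" means with probability $1-o(1)$. Constants in $O(\cdot)$ depend only on $\beta$.

## III. Smallest Consistent Decision Trees

### 1. Definitions

**Definition III.1** *(Trees).* An internal node of a binary decision tree tests whether $x_j\le\tau$. A Boolean attribute is tested by its value. The instances reaching a leaf form its *cell*, which is a product of intervals.

We write $|Q|$ for the number of leaves of $Q$. A node is *relevant* if it tests a relevant attribute, and $\rho(Q)$ is the number of relevant nodes. Given a threshold $\Lambda$, a node is *heavy* if more than $\Lambda$ sample points reach it, and *light* otherwise.

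A tree is *consistent* if it classifies the whole sample correctly and each leaf contains a sample point. Empty branches can always be deleted, so the second condition does not affect the least size $s_{\min}$ of a consistent tree.

**Definition III.2** *(Conciseness).* A consistent tree is $\gamma$-*concise* if it has at most $s_{\min}+\gamma m/L$ leaves.

For a tree $T$, let $H_T$ be the conditional entropy of $Y$ given the leaf reached by $X$. Let $s(\gamma)$ be the least size of a tree $T$ on the relevant attributes with $H_T\le H+\gamma$.

The number $s(\gamma)$ is finite for every $\gamma>0$, by martingale convergence along dyadic partitions. If $\eta$ is constant on the cells of an $s$-leaf tree on $R$, then $s(\gamma)\le s$.

### 2. Counting trees

The *description* of a tree on a list of points consists of its shape, the attribute at each node, and the number of points in each leaf. It determines which leaf each point reaches, because each node sends a known number of points to the left, namely those with the smallest values.

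**Lemma III.3:** Fix $2m$ points and let $s\le m/L$. The trees with $s$ leaves and $\rho$ relevant nodes have at most $n^{s-\rho/2}e^{o(m)}$ descriptions.

*Proof:* There are at most $4^s$ shapes and $2^s$ choices of the relevant nodes. The attributes can then be chosen in at most $n^{s-\rho}(\sqrt n)^\rho$ ways, and the leaf counts in at most $\binom{2m+s}{s}\le(3eL)^{m/L}=e^{o(m)}$ ways. ■

**Lemma III.4** *(Few heavy nodes).* In the Boolean model, fix $\Lambda$ with $50L/\beta\le\Lambda\le L^2$. With high probability, every tree $Q$ that tests no irrelevant attribute twice on a path has at most $2\rho(Q)+4m/(\beta\Lambda)$ heavy internal nodes.

*Proof:* Call a heavy irrelevant node *lopsided* if one of its children receives fewer than $\beta\Lambda/2$ points.

Condition on the relevant attributes of the sample, and fix a description with $v$ internal nodes. Route the sample from the root, using the attribute value at irrelevant nodes and the prescribed count at relevant nodes. An irrelevant node reads entries that have not been read before. By the Chernoff bound, it is lopsided with conditional probability at most $2e^{-\beta\Lambda/8}\le n^{-6}$.

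Let $v\ge m/\Lambda$. There are at most $(8en(1+\Lambda))^v\le n^{2v}$ ways to choose a description and a subset of its internal nodes. So some such tree has at least $v/2$ lopsided nodes with probability at most $n^{-v}$. These probabilities sum to $o(1)$.

Now let $Q$ have $v$ heavy internal nodes. We may assume $v\ge m/\Lambda$. These nodes are the internal nodes of a top part of $Q$, so fewer than $v/2$ of them are lopsided. In any tree, at most $2m/(\beta\Lambda)$ nodes have $\beta\Lambda/2$ or more points in each child. Hence $v\le\rho(Q)+v/2+2m/(\beta\Lambda)$. ■

### 3. Finding a consistent tree with few leaves

We want a tree in which almost every node removes almost $L$ nats of label entropy. We first plan the splits with real masses, and then find attributes that carry out the plan.

For masses $a$ and $b$ of the two labels, let

$$\Phi(a,b)=(a+b)\,h\big(a/(a+b)\big).$$

This function is concave, homogeneous of degree one, and nondecreasing in each argument. A *split* divides $(a,b)$ into $(xa,yb)$ and $((1-x)a,(1-y)b)$. Its *ratio* is $r=(xa+yb)/(a+b)$, and its *gain* is

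$$\Phi(a,b)-\Phi(xa,yb)-\Phi((1-x)a,(1-y)b)=a\,d(x\|r)+b\,d(y\|r).$$

Both sides equal $a+b$ times the mutual information between label and side. The *price* of the split is the minimum of $a\,d(x\|\mu)+b\,d(y\|\mu)$ over $\mu\in[0.01,0.99]$. It is at most the gain if $r\in[0.01,0.99]$.

A *plan* for $(a,b)$ is a binary tree of splits, each of price at most 1, in which every leaf has mass of only one label.

**Lemma III.5:** Every $(a,b)$ has a plan with at most $\Phi(a,b)+O(\ln(2+a+b))$ leaves.

*Proof:* By symmetry assume $0<a\le b$. First suppose that $a\ge1$ and that $K=\Phi(a,b)$ is an integer. We construct a plan with $K$ splits, by induction on $K$.

*Case 1: $a\le10$.* Choose $0=b_0<\dots<b_K=b$ with $\Phi(a,b_j)=j$. Split $(a,b_{j+1})$ into $(a,b_j)$ and $(0,b_{j+1}-b_j)$. Each split has gain 1, so it remains to check its ratio $r$.

Since $x=1$, the gain is at least $a\ln(1/r)$, and so $r\ge1/e$. For the upper bound let $G(t)=\Phi(a,t-a)$. Its derivative with respect to $\ln t$ is $t\ln(t/(t-a))$, which decreases in $t$. Therefore, with $t=a+b_{j+1}$,

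$$1=G(t)-G(rt)\le G(a/r)-G(a)=a\,h(r)/r.$$

For $r>0.99$ we have $h(r)/r<0.06$. Hence $r\le0.99$.

*Case 2: $a>10$.* Fix $y\in[0.1,0.5]$. The gain is convex in $x$ and vanishes at $x=y$. By Pinsker's inequality it is at least

$$\frac{2ab}{a+b}(x-y)^2\ge a(x-y)^2 .$$

So there is a unique $x(y)\in(y,y+0.317)$ with gain 1, and it is continuous in $y$.

We have $yK\le\Phi(x(y)a,yb)\le x(y)K$. Thus $\Phi(x(y)a,yb)$ is at most $0.417K$ at $y=0.1$ and at least $0.5K$ at $y=0.5$. Since $K\ge20\ln2$, these bounds differ by more than 1. Choose $y$ at which the value is an integer. Then $\Phi$ is an integer on the other part too, and the two integers sum to $K-1$. All four masses exceed 1 and the ratio lies in $[0.1,0.82]$. Apply the induction hypothesis to both parts.

If $a\ge1$ and $\Phi(a,b)$ is not an integer, increase $b$ until it is. Take the resulting plan and scale all the $b$-masses back down. No price increases, and there are at most $\Phi(a,b)+2$ leaves.

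Finally, let $a<1$. Use the split $x=1$, $y=1/2$, of price at most $a\ln2$, until $b\le0.4$. Then separate the two labels, at price at most $1.4\ln2<1$. This takes $O(\ln(2+b))$ splits. ■

**Lemma III.6** *(Fitting the noise).* Fix $\gamma\in(0,1/2]$. Let $T$ be a tree on the relevant attributes, chosen independently of the sample, with $|T|\le\gamma m/L$. In either model, with high probability, $T$ can be extended by irrelevant tests to a tree that fits the sample and has at most

$$\big(H_T+O(\gamma\ln(1/\gamma))\big)\,m/L$$

leaves.

*Proof:* **Blocks.** We first divide the cells of $T$ into *blocks* of at most $L^2$ sample points.

In the continuous model, reserve one irrelevant attribute and cut along it. Turn the other irrelevant attributes into Boolean ones by thresholding at quantiles evenly spaced in $[0.01,0.99]$.

In the Boolean model, reserve $\lceil n^{3/4}\rceil$ irrelevant attributes. They separate all the sample points except with probability at most $m^2(1-\beta)^{n^{3/4}}=o(1)$. Test them in a fixed order until at most $L^2$ points remain. By Lemma III.4 this gives at most $3|T|+4m/(\beta L^2)$ blocks.

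In both models there are $N\le4\gamma m/L$ blocks for large $n$. The unreserved irrelevant attributes are independent of the blocks and the labels. Each subinterval of $[0.01,0.99]$ of length $L^{-2}$ contains at least $n/(2L^3)$ of their biases.

**One block.** Put $\lambda=L-(C_0+7)\ln L$, with the absolute constant $C_0$ specified below. For a block with $A$ positive and $B$ negative examples, take a plan for $(A/\lambda,B/\lambda)$ and multiply all its masses by $\lambda$. The plan has $O(L)$ nodes.

For each label, round down the partial sums of the leaf masses from left to right. This assigns integer counts to all the nodes, each within 1 of the corresponding mass. The counts at the root are $(A,B)$, and zero masses remain zero.

Consider a split of counts $(A',B')$ that sends $(A_0,B_0)$ to the left, and fix a subset of the block with counts $(A',B')$. An attribute of bias $\mu$ splits this subset as required with probability at least

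$$(L^2+1)^{-2}\exp\big(-A'd(A_0/A'\|\mu)-B'd(B_0/B'\|\mu)\big).$$

This is the usual lower bound for a binomial probability [Cover and Thomas, 2006].

The exponent is a sum of boundedly many terms of the forms $\pm z\ln z$, $z\ln\mu$ and $z\ln(1-\mu)$, with $z\le L^2$. Rounding the masses changes it by $O(\ln L)$, and moving $\mu$ by $L^{-2}$ changes it by $O(1)$. Since the price is at most 1, at least $n/(2L^3)$ independent attributes each succeed with probability at least $e^{-\lambda}L^{-C_0}=L^7/n$, for an absolute constant $C_0$. All of them fail with probability at most $e^{-L^4/2}$.

Take a union bound over the nodes of the plan and the at most $2^{L^2}$ subsets of the block. Except with probability $e^{-L^2}$, the whole plan can be carried out from the top down. If it cannot, separate the points of the block with the reserved attributes. By Markov's inequality, such blocks contribute $o(m/L)$ leaves with high probability.

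**The total.** We have $\Phi(A,B)=\min_q\,[-A\ln q-B\ln(1-q)]$, and each block lies in one cell of $T$. Therefore

$$\sum_{\text{blocks}}\Phi(A,B)\le-\sum_{i=1}^m\ln\Pr\{Y=Y_i\mid\text{the cell of }T\text{ containing }X_i\}.$$

The right side is a sum of independent terms with mean $H_T$ and second moment at most 2. By Chebyshev's inequality it is at most $(H_T+\gamma)m$ with high probability.

By concavity, the remainder terms of Lemma III.5 sum to

$$O\big(N\ln(2+m/(N\lambda))\big)=O(\gamma\ln(1/\gamma))\,m/L.$$

Since $\lambda=(1-o(1))L$, the lemma follows. ■

## IV. Pruning a Consistent Decision Tree

### 1. Definitions

There are two standard pruning operations [Quinlan, 1993; Harviainen et al., 2025]. *Replacement* turns a subtree into a leaf. *Raising* substitutes for a subtree the subtree at one of its children. A *pruning* of $Q$ is a tree obtained by these operations, with any labels on its leaves.

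The shape and attributes of a pruning are determined by marking each internal node of $Q$ as keep, replace, raise left or raise right. So there are at most $4^{|Q|}$ possibilities.

We use the two labelling rules of Kim [1993], weighting instances by their probability.

**Definition IV.1** *(Labelling).* *Sample labelling* gives a cell $c$ the majority label of the sample points in $c$. *Tree labelling* gives it the more probable value of $Q(X)$ given $X\in c$.

### 2. Two pruning algorithms

In both procedures, "heavy" refers to the counts in the original tree $Q$, and we assume $m>\Lambda$.

**Procedure Replace$(Q,\Lambda)$**

Turn every maximal subtree with a light root into a leaf.

**Procedure Raise$(Q,\Lambda)$**

Starting at the root, process a node as follows.

1. If it has no heavy child, return a leaf.
2. If it has exactly one heavy child, return the result of processing that child.
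3. Otherwise keep its test and process both children.

The leaves returned by Raise correspond to heavy nodes with disjoint sets of points. So there are at most $m/\Lambda$ of them.

The next lemma says that if $Q$ has few relevant nodes, then what is pruned away depends almost entirely on irrelevant attributes.

**Lemma IV.2:** Let $P$ be the output of either procedure. There are a classifier $Q'$ and a union $U$ of cells of $Q$ such that:

(a) $Q'=Q$ outside $U$;

(b) $U$ contains at most $2\rho(Q)\Lambda$ sample points;

(c) on each cell of $P$, the classifier $Q'$ depends only on the irrelevant attributes.

*Proof:* Consider the maximal subtrees with light roots. Mark those that contain a relevant node or hang from one, and let $U$ be the set of instances that reach them. Each relevant node causes at most two marks, which gives (b).

For Replace, let $Q'$ be 0 on $U$ and equal to $Q$ elsewhere. A cell of $P$ corresponds to a leaf of $Q$ or to a maximal light subtree, so (c) holds.

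For Raise, obtain $Q'$ from $Q$ by three changes:

- turn each marked subtree into a leaf labelled 0;
- do the same at each heavy relevant node with two light children;
- at each heavy relevant node with exactly one heavy child, raise that child.

Only instances in $U$ are affected. Every remaining relevant node has two heavy children, so it is a node of $P$. Within one cell of $P$, the outcome is fixed at each such node that can be reached. This gives (c). ■

## V. Determining the Pruning Error

### 1. Two uniform bounds

Below, $\sum_c$ runs over the cells of a tree $P$. The first lemma is a standard application of symmetrization [Vapnik and Chervonenkis, 1971].

**Lemma V.1:** Fix $\theta\in(0,1]$ and a function $\varphi(x,y)$ with values in $[-1,1]$. With high probability, every tree $P$ with $|P|\le\theta m/L$ satisfies

$$\sum_c\big|\hat{\mathbb E}[\varphi1_c]-\mathbb E[\varphi1_c]\big|\le6\sqrt\theta .$$

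*Proof:* The sum is the largest deviation among the functions $\varphi\sum_c\pm1_c$. By Lemma III.3 these have at most $e^{\theta m+o(m)}$ restrictions to $2m$ points. Symmetrization and Hoeffding's inequality bound the failure probability by $2\exp(\theta m+o(m)-36\theta m/32)=o(1)$. ■

This lemma is too weak for a consistent tree, which has about $Hm/L$ leaves. The next one subtracts the part of the description that is used up in fitting the noise.

For $u\in(0,1/2]$, call a consistent tree $u$-*economical* if $|Q|\le(H+u^2)m/L$. Such a tree has at most $m/L$ leaves.

**Lemma V.2:** Fix $u\in(0,1/2]$ and a function $\varphi(x)$ with values in $[-1,1]$. With high probability the following hold.

(a) Every consistent tree has at least $(H-5u^2)m/L$ leaves.

(b) Every $u$-economical $Q$ has $\rho(Q)\le12u^2m/L$.

(c) For every $u$-economical $Q$, every union $U$ of its cells and every pruning $P$ of $Q$,

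$$\sum_c\big|\hat{\mathbb E}[\varphi1_U1_c]-\mathbb E[\varphi1_U1_c]\big|\le7u .$$

*Proof:* Draw a second, independent sample of instances $X_1',\dots,X_m'$, with average $\hat{\mathbb E}'$. Condition on the unordered pairs $\{X_i,X_i'\}$.

Consider pairs $(Q,\psi)$, where $Q$ is a labelled tree with $s\le m/L$ leaves and $\rho$ relevant nodes, and $\psi=\varphi1_U\sum_c\pm1_c$ for some $U$ and $P$ as in (c). Given the description of $Q$, the labels, $U$, the description of $P$ and the signs can be chosen in at most $32^s\binom{2m+s}{s}=e^{o(m)}$ ways. This holds because $P$ takes its attributes from $Q$. So these pairs have at most $n^{s-\rho/2}e^{o(m)}$ restrictions to the $2m$ points.

Let $\ell_i=-\ln\Pr\{Y=Y_i\mid X=X_i\}$. For a fixed restriction, put

$$W=\prod_{i=1}^m1\{Q(X_i)=Y_i\}\;e^{\ell_i}\;e^{u(\psi(X_i)-\psi(X_i'))}.$$

Given $X_i$, the mean of $1\{Q(X_i)=Y_i\}e^{\ell_i}$ is at most 1. Averaging the last factor over the order of the pair gives at most $\cosh2u\le e^{2u^2}$. Thus $\mathbb EW\le e^{2u^2m}$.

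Apply Markov's inequality and a union bound over the restrictions and over $s$ and $\rho$. With probability at least $1-m^2e^{-u^2m}$, all the pairs satisfy

$$\ln W\le(s-\rho/2)L+4u^2m.$$

Also $\sum_i\ell_i\ge(H-u^2)m$ with high probability, by Chebyshev's inequality. When $Q$ is consistent all the indicators in $W$ equal 1, and we obtain

$$u\,(\hat{\mathbb E}\psi-\hat{\mathbb E}'\psi)\le(s-\rho/2)\frac Lm-H+5u^2. \tag{1}$$

Taking $U$ empty makes the left side zero, which gives (a) and (b).

For economical $Q$, inequality (1) gives $\hat{\mathbb E}\psi-\hat{\mathbb E}'\psi\le6u$. If (c) fails, choose from the first sample an economical $Q$ and a $\psi$ with $\hat{\mathbb E}\psi-\mathbb E\psi>7u$. With conditional probability $1-o(1)$ we have $\hat{\mathbb E}'\psi\le\mathbb E\psi+u$, and then (1) fails. So (c) fails with probability $o(1)$. ■

### 2. The errors before and after pruning

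**Theorem V.3:** Fix $u\in(0,\beta/50]$. Let $\Lambda=L/u$, $\theta=5u/\beta$ and $m\ge L/u^3$. With high probability the following hold for every $u$-economical $Q$. Here $P$ is Raise$(Q,\Lambda)$ in either model, or Replace$(Q,\Lambda)$ in the Boolean model.

(a) $|e(Q)-e_{NN}|\le8u$.

(b) $|P|\le\theta m/L$.

(c) With either labelling rule, $e(P)\le e^*+O(\sqrt u)$.

*Proof:* We use Lemmas V.1 and V.2 for finitely many fixed functions $\varphi$, so all the conclusions hold together with high probability.

(a) We have $e(Q)=\mathbb E[\eta+(1-2\eta)Q]$. Apply Lemma V.2(c) with $\varphi=1-2\eta$, the set $U=\{Q=1\}$ and the one-leaf pruning. It shows that $\mathbb E[\varphi Q]$ is within $7u$ of $\hat{\mathbb E}[\varphi Q]=\hat{\mathbb E}[\varphi Y]$. This average is within $u$ of $\mathbb E[\varphi\eta]$ with high probability. Finally, $\mathbb E[\eta+(1-2\eta)\eta]=e_{NN}$.

(b) For Raise, $|P|\le m/\Lambda=um/L$. For Replace, the internal nodes of $P$ are the heavy internal nodes of $Q$. A consistent tree has no empty branch, so it repeats no Boolean attribute on a path. Lemmas III.4 and V.2(b) give

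$$|P|\le1+(24u^2+4u/\beta)m/L\le\theta m/L .$$

(c) Let $\varphi$ be $1$ or $f^*$. Since $Q=Y$ on the sample, we may combine Lemma V.2(c) with Lemma V.1 applied to $\varphi(x)y$. This gives

$$\sum_c\big|\mathbb E[\varphi\,(Q-\eta)1_c]\big|\le\xi:=7u+6\sqrt\theta. \tag{2}$$

Now take $Q'$ and $U$ from Lemma IV.2. By Lemma V.2(b), $U$ contains at most a $24u$ fraction of the sample. By Lemma V.2(c), $\Pr\{X\in U\}\le31u$.

A cell $c$ is a product set, so the relevant and irrelevant attributes remain independent given $X\in c$. The function $f^*$ depends only on the former, and on $c$ the function $Q'$ depends only on the latter. Hence $\operatorname{Cov}(Q',f^*\mid c)=0$.

Put $\pi_c=\mathbb E[f^*\mid c]$. Replacing $\eta$ by $Q$ through (2), and then $Q$ by $Q'$, we get

$$\sum_c\Pr\{c\}\operatorname{Cov}(\eta,f^*\mid c)=\sum_c\mathbb E[\eta(f^*-\pi_c)1_c]\le2\xi+31u. \tag{3}$$

On the cell $c$, the labels 0 and 1 have conditional excess errors

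$$\alpha_0=\mathbb E[(2\eta-1)f^*\mid c],\qquad\alpha_1=\mathbb E[(1-2\eta)(1-f^*)\mid c].$$

Since $f^*-\pi_c=(1-\pi_c)f^*-\pi_c(1-f^*)$,

$$2\operatorname{Cov}(\eta,f^*\mid c)=(1-\pi_c)\alpha_0+\pi_c\alpha_1\ge\min(\alpha_0,\alpha_1).$$

By (3), the best labelling of $P$ has error at most $e^*+4\xi+62u$.

The best label of $c$ is given by the sign of $\mathbb E[(2Y-1)1_c]$, and the other label costs the absolute value of this number. So a rule that uses the sign of an estimate loses at most the error of that estimate. Sample labelling therefore loses at most $6\sqrt\theta$ in total, by Lemma V.1. Tree labelling loses at most $2\xi$, by (2). ■

## VI. Sample Size Required for PAC Learning with Pruning

It remains to observe that concise trees are economical. This gives the main result.

**Theorem VI.1:** There is a constant $\kappa>0$, depending only on $\beta$, with the following property. Given $\varepsilon,\delta\in(0,1)$, put

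$$u=\kappa\varepsilon^2,\qquad\gamma=u^3,\qquad\Lambda=(\ln n)/u .$$

In either model of Definition II.1, let $n\ge n_0(\varepsilon,\delta,\beta)$ and

$$m\ge s(\gamma)\,(\ln n)/\gamma .$$

Then, with probability at least $1-\delta$, a consistent tree exists and every $\gamma$-concise tree $Q$ satisfies the following. In particular, every smallest consistent tree does.

(a) $\big||Q|(\ln n)/m-H\big|\le\varepsilon$.

(b) $|e(Q)-e_{NN}|\le\varepsilon$.

(c) Raise$(Q,\Lambda)$ has error at most $e^*+\varepsilon$, with either labelling rule.

(d) In the Boolean model, so does Replace$(Q,\Lambda)$.

Consequently the pruning error $e(P)-e(Q)$ in (c) and (d) is within $2\varepsilon$ of

$$-\,\mathbb E\big[\min(\eta,1-\eta)\,|1-2\eta|\big].$$

*Proof:* Apply Lemma III.6 to a tree that attains $s(\gamma)$. With high probability,

$$s_{\min}+\gamma m/L\le\big(H+O(u^3\ln(1/u))\big)m/L\le(H+u^2)m/L,$$

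provided $\kappa$ is small enough. So every $\gamma$-concise tree is $u$-economical. Lemma V.2(a) now gives (a), and Theorem V.3 gives (b), (c) and (d). The last assertion follows from the identity

$$2\eta(1-\eta)-\min(\eta,1-\eta)=\min(\eta,1-\eta)|1-2\eta|.\qquad■$$

**Corollary VI.2:** In either model, let the target be an $s$-leaf tree on the relevant attributes, and let each label be flipped independently with probability $p<1/2$. For large $n$, a sample of size $\Theta(s\,\varepsilon^{-6}\ln n)$ suffices in Theorem VI.1, provided in the Boolean model that this size is at most $e^{\sqrt n}$. Every smallest consistent tree then has error within $\varepsilon$ of $2p(1-p)$, and the pruned tree has error at most $p+\varepsilon$.

The order $s\ln n$ is the one that the Occam bound gives for noise-free Boolean trees. The limiting gain from pruning is positive unless $\eta\in\{0,\frac12,1\}$ almost surely. When the noise rate is small, it is almost half of the error.

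## VII. Other Pruning Rules

### 1. Other rules for concise trees

Cost-complexity pruning [Breiman et al., 1984] and reduced error pruning [Quinlan, 1987] search among the trees obtainable by replacement. Theorem VI.1 shows that in the Boolean model they have a good tree to find. We also consider the non-deterministic tree labelling of Kim [1993], which gives a cell $c$ the label 1 with probability $\mathbb E[Q\mid c]$.

**Corollary VII.1:** In the setting of Theorem VI.1, with high probability the following hold for every $\gamma$-concise $Q$. Parts (a) and (b) are for the Boolean model.

(a) A labelled replacement pruning $P$ that minimizes the number of training errors plus $|P|L/\sqrt u$ has error at most $e^*+O(u^{1/4})$.

(b) A labelled replacement pruning with the fewest errors on at least $um$ fresh examples has error at most $e^*+O(\sqrt u)$, with high probability over those examples.

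(c) If $\Lambda'\le uL$, then Replace$(Q,\Lambda')$ has error $e_{NN}\pm O(u)$, with either deterministic labelling rule.

(d) With non-deterministic tree labelling, the pruned trees of Theorem VI.1 have expected error $e_{NN}\pm O(u)$.

*Proof:* (a) Comparison with a single leaf shows that the minimizer has at most $\sqrt u\,m/L$ leaves. By Theorem V.3 and Lemma V.1, the objective of Replace$(Q,\Lambda)$ is at most $(e^*+O(\sqrt u))m$. This also bounds the number of training errors of the minimizer. Apply Lemma V.1 with $\theta=\sqrt u$.

(b) There are $e^{O(|Q|)}=e^{o(m)}$ candidates. By Hoeffding's inequality, the fresh examples estimate all their errors to within $u$. One of the candidates is Replace$(Q,\Lambda)$.

(c) The replaced subtrees contain at most $|Q|\Lambda'\le um$ sample points. By Lemma V.2(c), they are reached with probability at most $8u$. The other leaves keep their labels.

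(d) The expected error differs from $e(Q)$ by $\sum_c\Pr\{c\}\operatorname{Cov}(Q,2\eta-1\mid c)$. This sum vanishes with $Q'$ in place of $Q$, and $Q\ne Q'$ with probability at most $31u$. ■

By (c), the scale $\ln n$ of the threshold is necessary for Replace. A fixed minimum node size gains nothing in the limit.

### 2. Replacement can fail with continuous attributes

A continuous attribute can cut a few points off a large cell. A tree can therefore list the exceptions first and test for the signal last. We show that this increases its size only negligibly.

**Theorem VII.2:** In the continuous model, let the only relevant attribute $X_1$ be a fair bit. Let $Y$ be $X_1$ flipped with probability $p\in(0,1/2)$, and let $m\ge L^2$. With high probability there is a consistent tree $Q$ with $(1+o(1))s_{\min}$ leaves such that every tree $P$ obtained from it by replacement and relabelling has

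$$e(P)\ge e(Q)=2p(1-p)+o(1).$$

*Proof:* Use one reserved irrelevant attribute to cut the sample into blocks of between $\lfloor L^2\rfloor$ and $2L^2$ points. Consider a block of $t$ points. Among its points with label $y$, let $a_y$ be noisy ($X_1\ne y$) and $b_y$ clean.

Call the block *typical* if each $a_y$ is within $t^{2/3}$ of $pt/2$ and each $b_y$ is within $t^{2/3}$ of $(1-p)t/2$. For large $n$ this implies $a_y<b_y$.

In a typical block, repeatedly cut off a leaf with $j$ noisy and $j$ clean points of the same label, until no noisy point remains. Then test $X_1$. Suppose that $t'$ points remain, including $a$ noisy and $b$ clean points of the chosen label. For a fixed such set, the $2j$ smallest values of an unreserved irrelevant attribute give the desired leaf with probability

$$q_j=\binom aj\binom bj\Big/\binom{t'}{2j}.$$

Put $\lambda=L-4\ln L$, and take the largest $j\le a$ with $q_j\ge e^{-\lambda}$. It exists because $q_1\ge t^{-2}$. A union bound over the subsets of the block, as in Lemma III.6, shows that all the cuts can be made except with probability $e^{-L^2}$.

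Let $K$ be the number of cuts. Since $q_{j+1}/q_j\ge t^{-2}$ for $j<a$, every cut except the last one for each label has $q_j\le t^2e^{-\lambda}$.

On the other hand, write $(z)_j$ for the falling factorial. Then $q_j=\binom{2j}j(a)_j(b)_j/(t')_{2j}$, and $\binom{2j}j\ge4^j/t$. So the product of the probabilities of the $K$ cuts is at least

$$t^{-K}\,4^{a_0+a_1}\,\frac{a_0!\,(b_0)_{a_0}\,a_1!\,(b_1)_{a_1}}{(t)_{2a_0+2a_1}}=t^{-K}e^{-t(h(p)+o(1))},$$

by Stirling's formula. Comparing this with the upper bound $(t^2e^{-\lambda})^{K-2}$ gives $K\le(h(p)+o(1))t/L$.

If a block is atypical or its cuts cannot be made, separate its points with the reserved attribute. This has probability $e^{-\Omega(L^{2/3})}$ for each block, so such blocks contribute $o(m/L)$ leaves with high probability.

Thus $|Q|\le(h(p)+o(1))m/L$. Since $H=h(p)$, Lemma V.2(a) gives $|Q|=(1+o(1))s_{\min}$, and Theorem V.3(a) gives the value of $e(Q)$.

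A leaf whose path does not test $X_1$ has conditional error $1/2$, whatever its label. Every other leaf of $Q$ is a child of a test of $X_1$ and already carries the Bayes label. So neither replacement nor relabelling can lower the error. ■

### 3. Larger trees and trees of minimum rank

The hypothesis of conciseness cannot be dropped. In the example of Theorem VII.2, apply Lemma III.6 with $T$ a single leaf. This gives a consistent tree with at most $(\ln2+o(1))m/L$ leaves that never tests $X_1$. It has error $1/2$, and so do all its prunings. For $p=1/4$ and large $n$, it is less than 24% larger than a smallest tree.

Nor can size be exchanged for rank, the measure used by Kim [1993]. A tree has rank at most one exactly when its internal nodes form a path.

**Proposition VII.3:** In the continuous model, almost surely every consistent tree of minimum rank has rank at most one. If $Y$ is the parity of $k$ independent fair relevant bits, then every such tree and each of its prunings has error at least $1/2-2^{-k}$.

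*Proof:* Cutting off one point at a time along a continuous attribute gives a consistent tree of rank at most one. Pruning does not increase rank.

In a tree of rank at most one, a leaf has conditional error $1/2$ unless its path tests all $k$ bits. An instance that reaches a leaf whose path does so has followed the main path through tests of $k-1$ distinct bits. This has probability at most $2^{1-k}$. ■

For the same target, Theorem VI.1 shows that the smallest consistent tree has error at most $\varepsilon$ once $n$ and $m$ are large enough.

## VIII. Summary and Conclusions

In two models with many independent irrelevant attributes, we found the limiting size and error of the smallest consistent decision tree, and the limiting gain from pruning it. The unpruned tree has the asymptotic error of the nearest neighbor rule, and the pruned tree reaches the Bayes error. Replacement suffices for Boolean attributes with well-spread biases. For continuous attributes raising suffices, and replacement can fail on nearly smallest trees.

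The results have three limitations. They are asymptotic in $n$, and the proofs need $\ln n$ to be large in terms of $1/\varepsilon$. They are statistical rather than computational: the pruning procedures are efficient, but finding a smallest consistent tree is NP-hard in general [Hancock et al., 1996]. Finally, the uniform distribution on the Boolean cube is not covered, because Lemma III.5 needs splits of many different ratios.

Future work could treat the uniform distribution and dependent irrelevant attributes. It also remains open whether replacement suffices for an *exactly* smallest tree in the continuous model. Theorem VII.2 shows that the leading term of the size cannot decide this.
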